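# On a Multivariate Eigenvalue Problem: Local Maxima and Random Starts for Two Sets of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal correlation problem for two sets of variables asks for the maximum of a quadratic form on the product of the unit spheres of $R^{n_1}$ and $R^{n_2}$. An example of Chu and Watterson has two local maximizers up to sign, and Horst's power method finds the wrong one from a sizable fraction of random starts. We ask how far these two phenomena can go. We first prove that the largest possible number of strict local maximizers, up to sign, is exactly $\min\{n_1,n_2\}+1$. We then prove that, for $n_1=n_2$ large, there are positive definite matrices for which Horst's method reaches the global maximum from a uniformly random start with arbitrarily small probability.

## 1. Introduction.

Let
$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad A_{ii}\in R^{n_i\times n_i},$$
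be symmetric, and write $x=(u,v)$ with $u\in R^{n_1}$ and $v\in R^{n_2}$. The *maximal correlation problem* for two sets of variables is to
$$\text{maximize}\quad r(x):=x^TAx\quad\text{subject to}\quad \|u\|=\|v\|=1.\tag{1}$$
Its stationary points are the feasible solutions of the *multivariate eigenvalue problem* (MEP)
$$Ax=\Lambda x,\qquad \Lambda=\operatorname{diag}\{\lambda I,\mu I\}.\tag{2}$$
Since $r(-x)=r(x)$, we count pairs $\pm x$. Adding a multiple of the identity to $A$ changes $r$ by a constant, so positive definiteness plays no role in counting.

If both diagonal blocks are identities, (1) is solved by the singular value decomposition. We allow arbitrary diagonal blocks, as in the MAXBET criterion [5]. Chu and Watterson [3] proved that Horst's iteration [6] increases $r$ when $A$ is positive definite. They also gave a matrix with $(n_1,n_2)=(2,3)$ for which random starts are divided between two local maximizers in a ratio of about 60 to 40. How many local maximizers can there be, and how unfavorable can the division be?

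The solution count in [3] is of order $n_1n_2$ and does not single out the maximizers. Later work on the (MEP), such as [5, 11], concentrates on recognizing and computing the global maximum. The closest counting result is the theorem of Martínez [8] that a quadratic function on one sphere has at most one local nonglobal minimizer. This is the case $n_1=1$ of (1). For one general quadratic constraint, under a joint definiteness assumption, the corresponding number is two [1, 10]. For homogeneous problems with two quadratic constraints, Song, Liu and Xia [9] characterize the strict local nonglobal minimizers by second order conditions and show that nonstrict ones can be infinite in number.

Our main result, Theorem 3.5, is that (1) has at most
$$\min\{n_1,n_2\}+1$$
pairs of strict local maximizers, and that this number is attained for all $n_1$ and $n_2$. In particular, the size of the larger set is irrelevant. The proof rests on a geometric fact: with suitable signs, nonglobal local maximizers with distinct values make pairwise obtuse angles in each block.

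Our second result, Theorem 4.3, is that so few local maximizers do not make a random start safe. For $n_1=n_2\to\infty$, the worst-case probability that Horst's method reaches the global maximum tends to zero.

Section 2 collects the optimality conditions. Section 3 determines the number of local maximizers. Section 4 treats the power method, including the multivariate shifts proposed in [3], and section 5 lists some open problems.

## 2. Variational Background.

Define
$$U:=\operatorname{diag}\{I,0\},\qquad J:=\operatorname{diag}\{I,-I\}.$$
A vector $x$ is feasible if and only if $x^TUx=1$ and $x^TJx=0$. If $x$ solves the (MEP), its value is $c:=r(x)=\lambda+\mu$, and the matrix
$$H:=\Lambda-A=cU-\mu J-A$$
satisfies $Hx=0$. Moreover,
$$y^THy=c-r(y)\quad\text{for every feasible }y.\tag{3}$$

Let $\mathcal T=u^\perp\times v^\perp$ be the tangent space at $x$. At a local maximizer, $H$ is positive semidefinite on $\mathcal T$. Since $(Jx)^\perp=\mathcal T\oplus\langle x\rangle$, it follows, as in the proof of [9, Theorem 4.2], that
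$$y^THy\ge0\quad\text{whenever}\quad x^TJy=0.\tag{4}$$
The maximizer is *nondegenerate* if $H$ is positive definite on $\mathcal T$. It is then strict.

LEMMA 2.1. *Let $\pm N_1,\dots,\pm N_k$ be pairwise disjoint compact subsets of the feasible set, on each of which $r$ attains its maximum only at interior points. Then there are symmetric matrices arbitrarily close to $A$ that have $k$ pairs of nondegenerate local maximizers with distinct values.*

*Proof.* The hypothesis persists under small changes of $A$. The map $A\mapsto Ax$ is onto for each $x\ne0$. By the transversality theorem [4], all stationary points are therefore nondegenerate for almost every $A$. Choose such a matrix nearby, and a maximizer $x_a$ in each $N_a$.

These points depend smoothly on the matrix, and their values have derivatives $x_a^T\dot Ax_a$ in the direction $\dot A$. The matrices $x_ax_a^T$ are distinct, so a further small perturbation separates the values. □

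The lemma applies in particular when there are $k$ pairs of strict local maximizers.

## 3. Obtuse Angles and Cardinality.

Let $x_a=(u_a,v_a)$, $a=0,\dots,K$, be local maximizers with values
$$c_0>c_1>\dots>c_K.$$
Let $\mu_a$ and $H_a$ be the corresponding quantities of section 2, and put
$$U_{ab}:=u_a^Tu_b,\qquad J_{ab}:=x_a^TJx_b.$$
Since $H_ax_a=0$, we have
$$H_ex_a=(c_e-c_a)Ux_a-(\mu_e-\mu_a)Jx_a.\tag{5}$$
Multiplication by $x_e^T$ gives
$$(c_a-c_e)U_{ae}=(\mu_a-\mu_e)J_{ae}.\tag{6}$$
For $a<e$ we have $x_a^TH_ex_a=c_e-c_a<0$, so $J_{ae}\ne0$ by (4). We choose the signs of $x_1,\dots,x_K$ so that $J_{0a}<0$ for all $a\ge1$.

We shall use the divided differences
$$L_{ab}:=\frac{c_a-c_b}{\mu_a-\mu_b},\qquad \kappa_{abe}:=\frac{L_{be}-L_{ab}}{\mu_e-\mu_a},$$
which are symmetric in their indices. Whenever they are defined, (5) and (6) give
$$J_{ab}=U_{ab}L_{ab},\qquad x_a^TH_ex_b=U_{ab}\,\kappa_{abe}\,(\mu_e-\mu_a)(\mu_e-\mu_b).\tag{7}$$

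LEMMA 3.1. *The following statements hold.*

(i) *If $1\le a<b$, then $U_{ab}<0$ and $\mu_a\neq\mu_b$.*

(ii) *If $1\le a<b<e$, then $\mu_b$ and $\mu_e$ lie on the same side of $\mu_a$.*

(iii) *If $1\le a<b<e$, then $\kappa_{abe}\ge(c_b-c_e)/(\mu_b-\mu_e)^2>0$.*

*Proof.* Let $0\le a<b<e$ and put
$$h:=x_a^TH_ex_b=(c_e-c_b)U_{ab}+(\mu_b-\mu_e)J_{ab}.$$
Condition (4) at $x_e$, applied to $J_{be}x_a-J_{ae}x_b$, reads
$$-2J_{ae}J_{be}h\ge(c_a-c_e)J_{be}^2+(c_b-c_e)J_{ae}^2.$$
Hence
$$J_{ae}J_{be}h<0,\qquad h^2\ge(c_a-c_e)(c_b-c_e).\tag{8}$$
In particular $|h|>c_b-c_e$. As $|U_{ab}|\le1$, the term $(\mu_b-\mu_e)J_{ab}$ is nonzero and has the sign of $h$. Together with (6) and (8), this yields
$$U_{be}J_{ab}J_{ae}<0.$$
Taking $a=0$ proves (i). For $a\ge1$ we then obtain $J_{ab}J_{ae}>0$, which is (ii) by (6).

For (iii), write $\kappa=\kappa_{abe}$, $\alpha=\mu_a-\mu_e$ and $\beta=\mu_b-\mu_e$, so that $h=U_{ab}\kappa\alpha\beta$. Both $\alpha J_{ae}$ and $\beta J_{be}$ are negative by (6). The first part of (8) therefore gives $\kappa>0$.

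Let $c_e+s(\mu-\mu_e)+\kappa(\mu-\mu_e)^2$ be the parabola through the three points $(\mu_a,c_a)$, $(\mu_b,c_b)$, $(\mu_e,c_e)$. The second part of (8) gives
$$\kappa^2\alpha^2\beta^2\ge\alpha\beta(s+\kappa\alpha)(s+\kappa\beta).$$
Since $L_{ab}=s+\kappa(\alpha+\beta)$, this says that $\alpha\beta sL_{ab}\le0$. By (ii), $\alpha L_{ab}>0$. Thus $s\beta\le0$, and $c_b-c_e=s\beta+\kappa\beta^2\le\kappa\beta^2$. □

Exchanging the blocks shows that $v_1,\dots,v_K$ are pairwise obtuse as well. It is classical that $R^{n_1}$ contains at most $n_1+1$ pairwise obtuse vectors, so $K\le n_1+1$. The sharp bound requires us to exclude equality.

For the next two lemmas, suppose that $K=n_1+1$. There is a nontrivial relation
$$\sum_{a=1}^Kz_au_a=0.\tag{9}$$
By Lemma 3.1(i), replacing each $z_a$ by $|z_a|$ cannot increase the norm of the sum, so we may take $z_a\ge0$. If some $z_b$ were zero, the inner product of (9) with $u_b$ would be negative. Hence all $z_a>0$. As this applies to every relation, $u_2,\dots,u_K$ form a basis of $R^{n_1}$.

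By Lemma 3.1(ii), $\mu_1$ is either the largest or the smallest of $\mu_1,\dots,\mu_K$. We rule out both possibilities.

LEMMA 3.2. *If $K=n_1+1$, then $\mu_1$ is not the largest of $\mu_1,\dots,\mu_K$.*

*Proof.* Suppose it is. We show that $x_1$ must be a global maximizer.

For $w\in R^{n_2}$ put $\eta_a:=v_a^Tw$. If $1\le a<b$, the vector $J_{ab}(0,w)+\eta_bx_a$ is orthogonal to $Jx_b$. Substituting it into (4) and using (5) and (6), we obtain
$$U_{ab}^2\,\frac{c_a-c_b}{(\mu_a-\mu_b)^2}\;w^T(\mu_bI-A_{22})w\ \ge\ \eta_b^2+2U_{ab}\eta_a\eta_b.\tag{10}$$

We first claim that $F:=\mu_1I-A_{22}$ is positive definite. Otherwise, let $w$ be an eigenvector of $A_{22}$ with eigenvalue $\gamma\ge\mu_1$. For $a=1$ the left side of (10) is negative, so $\eta_1\eta_b>0$ for every $b\ge2$. But $A_{21}u_a=(\mu_aI-A_{22})v_a$, so (9) gives
$$\sum_{a=1}^Kz_a(\mu_a-\gamma)\eta_a=0.$$
This is impossible, because no two terms have opposite signs and those with $a\ge2$ are nonzero.

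Let $S$ be the Schur complement of $F$ in $H_1$. By (5), the second block of $H_1x_a$ is $(\mu_1-\mu_a)v_a$. Completing the square and using (7), we find for $2\le a<b$ that
$$u_a^TSu_b=(\mu_1-\mu_a)(\mu_1-\mu_b)\left(\kappa_{1ab}U_{ab}-v_a^TF^{-1}v_b\right).\tag{11}$$
Now take $w=F^{-1}v_b$ in (10). Then $\eta_b=w^TFw>0$ and $\eta_a=v_a^TF^{-1}v_b$. By Lemma 3.1(iii) and $\mu_b<\mu_1$, the left side of (10) is at most $U_{ab}^2\kappa_{1ab}\eta_b$. It follows that
$$\eta_a>\tfrac12\kappa_{1ab}U_{ab}>\kappa_{1ab}U_{ab},$$
so (11) is negative.

Thus $M:=[u_a^TSu_b]_{a,b=2}^K$ has negative off-diagonal entries. Since $Su_1=0$, relation (9) shows that $M$ annihilates $(z_2,\dots,z_K)$. Consequently, for all real $t_a$,
$$\sum_{a,b}M_{ab}z_az_bt_at_b=-\sum_{a<b}M_{ab}z_az_b(t_a-t_b)^2\ge0.$$
Because $u_2,\dots,u_K$ form a basis, $S$ is positive semidefinite, and so is $H_1$. By (3), this contradicts $c_0>c_1$. □

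LEMMA 3.3. *If $K=n_1+1$, then $\mu_1$ is not the smallest of $\mu_1,\dots,\mu_K$.*

*Proof.* Suppose it is. By (9), the vector $y:=\sum z_ax_a$ has first block zero, so $y^TJy\le0$. We show that $y^TJy>0$.

All indices in this proof are positive. Call $a<K$ *right* if $\mu_a>\mu_b$ for all $b>a$, and call all other indices *left*. In particular, $1$ and $K$ are left. By Lemma 3.1(ii), a left index $a$ has $\mu_a<\mu_b$ for all $b>a$. For $a<b$, the number $J_{ab}$ is positive if $a$ is left and negative if $a$ is right.

We use a homotopy in the diagonal of the Gram matrix $[U_{ab}]$. For $2\le k\le K$ and $g\in R^k$, define $k\times k$ matrices as follows:

- $U(g)$ has off-diagonal entries $U_{ab}$ and diagonal entries $g_a$;
- $H_e(g)$ has off-diagonal entries $x_a^TH_ex_b$ and diagonal entries $(c_e-c_a)g_a$.

Call a pair $(g,z)$ *admissible* if $z\in R^k$ is positive, $U(g)z=0$, and for $e=2,\dots,k$,
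$$\zeta^TH_e(g)\zeta\ge0\quad\text{whenever}\quad\sum_aJ_{ea}\zeta_a=0.\tag{12}$$
For $k=K$, the vector $g=(1,\dots,1)$ and the coefficients in (9) form an admissible pair by (4).

Given an admissible pair, put $W_{ab}:=z_az_b|U_{ab}|$ and $j_{ab}:=z_az_b|J_{ab}|$ for $a\ne b$. For a right index $e\le k$, put
$$\mathrm{Out}_e:=\sum_{e<b\le k}j_{eb},\qquad \mathrm{In}_e:=\sum_{a<e,\ a\text{ left}}j_{ae}>0.$$
We claim that every admissible pair satisfies
$$\mathrm{Out}_e<\mathrm{In}_e\quad\text{for all right }e\le k.\tag{13}$$
This suffices. Indeed, $j_{1K}$ occurs in no $\mathrm{In}_e$, so (13) gives
$$\tfrac12y^TJy\ge j_{1K}+\sum_{e\text{ right}}(\mathrm{In}_e-\mathrm{Out}_e)>0.$$

*Step 1: if all inequalities (13) hold weakly, they hold strictly.* Suppose they hold weakly and $\mathrm{Out}_e=\mathrm{In}_e$. Let $\mathcal S$ consist of all indices $a\le k$ except the right indices smaller than $e$. Then $m_a:=\mu_e-\mu_a\ge0$ on $\mathcal S$. Let $\zeta$ agree with $z$ on $\mathcal S$ and vanish elsewhere. Since
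$$z_e\sum_aJ_{ea}\zeta_a=\mathrm{In}_e-\mathrm{Out}_e=0,$$
condition (12) applies to $\zeta$. From (5) and $g_az_a^2=\sum_{b\ne a}W_{ab}$ we obtain
$$\zeta^TH_e(g)\zeta=-\sum_{\substack{a<b\\a,b\in\mathcal S}}(m_a+m_b)z_az_bJ_{ab}+\sum_{f\notin\mathcal S}\ \sum_{b\in\mathcal S}W_{fb}(c_e-c_b).\tag{14}$$

For a right index $f\ge e$, let $\rho_f:=\min\{m_a: a<f,\ a\text{ left}\}>0$. Then $m_b<\rho_f$ for all $b>f$. In the first sum of (14), collect the pairs $(f,b)$ with $b>f$ and the pairs $(a,f)$ with $a<f$ left. Their contribution is at most
$$(m_f+\rho_f)(\mathrm{Out}_f-\mathrm{In}_f)\le0.$$
For $f=e$ it is strictly negative, because $\mathrm{Out}_e>0$. All remaining pairs consist of two left indices and contribute negatively.

In the second sum of (14), fix a right index $f<e$ and distinguish three cases.

- If $b>e$, then $L_{fb}-L_{eb}=\kappa_{feb}(\mu_f-\mu_e)>0$. Hence $W_{fb}(c_e-c_b)=W_{fb}L_{eb}m_b\le j_{fb}m_b\le\rho_ej_{fb}$.
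- If $f<b\le e$, the term is nonpositive.
- If $b<f$, then $b$ is left, and $W_{fb}(c_e-c_b)\le-W_{fb}(c_b-c_f)=-j_{bf}(\mu_f-\mu_b)\le-\rho_ej_{bf}$.

The total for this $f$ is at most $\rho_e(\mathrm{Out}_f-\mathrm{In}_f)\le0$. Thus (14) is negative, contrary to (12).

*Step 2: induction on $k$.* Inequality (13) is trivial for $e=k$, which settles $k=2$. Let $k\ge3$, and let $(g,z)$ be admissible with $z_1=1$. Delete the first row and column of $U(g)$ to obtain $V$, and put $\pi:=(-U_{1a})_{a=2}^k>0$. The matrix $V$ has negative off-diagonal entries and maps the positive vector $(z_2,\dots,z_k)$ to $\pi$. It is therefore a nonsingular M-matrix, so it is positive definite and has a nonnegative inverse [2].

For $t\ge0$, increase $g_k$ by $t$ and call the resulting matrix $V_t$. Set
$$z(t):=(1,V_t^{-1}\pi)>0,\qquad g_1(t):=\pi^TV_t^{-1}\pi\le g_1.$$
The new pair is admissible, because decreasing $g_1$ and increasing $g_k$ can only increase the diagonal entries of each $H_e(g)$.

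As $t\to\infty$, we have $z_k(t)\to0$, and the first $k-1$ coordinates converge to an admissible pair of length $k-1$. By induction, (13) holds for all large $t$. If it failed for some $t\geq 0$, there would be a largest such $t$. At that value all the inequalities would hold weakly and one would be an equality, contrary to Step 1. Hence (13) holds at $t=0$. □

For sharpness, we first work with two general quadratic constraints, where local maximizers can be added one at a time. Let $\mathbf e_a$ denote the standard basis vectors.

LEMMA 3.4. *For every $k\ge2$ there are symmetric $k\times k$ matrices $B$, $E$, $G$, with $E$ indefinite and $G$ positive definite, such that $y^TBy$ has at least $k$ pairs of strict local maximizers subject to $y^TGy=1$ and $y^TEy=0$.*

*Proof.* We construct the matrices together with numbers $c_1>\dots>c_k$ and $\mu_1,\dots,\mu_k$ such that, with $M_a:=c_aG-\mu_aE-B$,
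$$E_{aa}=0,\quad E\mathbf e_a\ne0,\quad M_a\mathbf e_a=0,\quad y^TM_ay>0\ \text{ for }y\in(E\mathbf e_a)^\perp\setminus\langle\mathbf e_a\rangle.\tag{15}$$
Then $E$ is indefinite, and the second order sufficient conditions hold at $\pm\mathbf e_a/\sqrt{G_{aa}}$. For $k=2$, take
$$G=I,\quad E=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=\operatorname{diag}\{1,0\},\quad (c_1,c_2)=(1,0),\quad\mu_1=\mu_2=0.$$

Assume (15) for $k$. Let $\mathcal Z$ be a complement of $\langle\mathbf e_k\rangle$ in $(E\mathbf e_k)^\perp$. Since $M_k$ is positive definite on $\mathcal Z$, there is a vector $y$ with $\mathbf e_k^TEy=1$ and $M_ky\perp\mathcal Z$. Fix $\sigma>0$ so small that $\tau:=2\sigma+\sigma^2y^TM_ky>0$. For $y_\delta:=\mathbf e_k-\sigma\delta y$ and unit vectors $w\in\mathcal Z$,
$$y_\delta^T(M_k-\delta E)y_\delta=\tau\delta^2+O(\delta^3),\qquad y_\delta^T(M_k-\delta E)w=O(\delta^2).$$
For small $\delta>0$, therefore, $M_k-\delta E$ is positive definite on the hyperplane $\mathcal Z\oplus\langle y_\delta\rangle$. Write this hyperplane as $\ell^\perp$. With $\mu:=\mu_k+\delta$ and $c$ slightly smaller than $c_k$, the matrix $cG-\mu E-B$ is still positive definite on $\ell^\perp$.

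Put $(c_{k+1},\mu_{k+1}):=(c,\mu)$ and border the matrices symmetrically by
$$E_{a,k+1}=\ell_a,\quad E_{k+1,k+1}=0,\quad G_{a,k+1}=\frac{\mu_a-\mu}{c_a-c}\,\ell_a,\quad G_{k+1,k+1}=g.$$
Let the last column of $B$ be that of $cG-\mu E$. Then (15) holds for $a=k+1$.

For $a\le k$, the last column of $M_a$ is that of $(c_a-c)G-(\mu_a-\mu)E$. Its $a$th entry vanishes, so $M_a\mathbf e_a=0$ still holds. Its last entry is $(c_a-c)g$, and no other entry of $M_a$ depends on $g$. The new hyperplane $(E\mathbf e_a)^\perp$ is spanned by the old one and a vector with last coordinate $1$. For large $g$, therefore, (15) holds for all $a$ and $G$ is positive definite. □

These lemmas give the exact count.

THEOREM 3.5. *For every symmetric $A$, problem (1) has at most $\min\{n_1,n_2\}+1$ pairs of strict local maximizers. For all $n_1,n_2\ge1$, there is a positive definite $A$ with exactly this many pairs, all nondegenerate.*

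*Proof.* Suppose there are $n_1+2$ pairs. By Lemma 2.1 we may assume that their values are distinct. Then $K=n_1+1$, which Lemmas 3.2 and 3.3 exclude. Exchanging the blocks completes the proof of the upper bound.

For the lower bound, apply Lemma 3.4 with $k=\min\{n_1,n_2\}+1$. Let $\theta_1<0<\theta_2$ be the extreme eigenvalues of $G^{-1}E$. Each $G-E/\theta_i$ is positive semidefinite of rank at most $k-1\le n_i$, so
$$G-E/\theta_i=R_i^TR_i,\qquad R_i\in R^{n_i\times k}.$$
The map $Qy:=(R_1y,R_2y)$ is injective, since $G$ is a positive combination of the two matrices $R_i^TR_i$. Also, $Qy$ is feasible for (1) if and only if $y^TGy=1$ and $y^TEy=0$.

Choose a symmetric $A_0$ with $Q^TA_0Q=B$. Let $P$ be the orthogonal projector onto $(\operatorname{range}Q)^\perp$, and put $A=A_0-tP$. Surround the images of the $2k$ maximizers by small disjoint closed balls. As $t\to\infty$, the maximizers of $r$ over the feasible part of each ball converge to its center, because any limit point lies in the range of $Q$ and has at least the value of the center. Hence Lemma 2.1 applies for large $t$. Finally, add a multiple of the identity to make the matrix positive definite. □

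As an illustration, take $n_1=n_2=2$ and
$$A=\begin{bmatrix}-273&-336&273&-273\\-336&-452&336&-336\\273&336&-266&273\\-273&-336&273&-273\end{bmatrix}.$$
The following points solve the (MEP).

| $x$ | $(\lambda,\mu)$ | basis of $\mathcal T$ | $H$ in this basis |
|---|---|---|---|
| $(1,0,1,0)$ | $(0,7)$ | $\mathbf e_2,\ \mathbf e_4$ | $\begin{bmatrix}452&336\\336&280\end{bmatrix}$ |
| $(-1,0,0,1)$ | $(0,0)$ | $\mathbf e_2,\ \mathbf e_3$ | $\begin{bmatrix}452&-336\\-336&266\end{bmatrix}$ |
| $\frac1{25}(7,24,20,-15)$ | $(-60,28)$ | $(-24,7,0,0),\ (0,0,3,4)$ | $\begin{bmatrix}29000&-4200\\-4200&910\end{bmatrix}$ |

The three reduced matrices are positive definite. Thus $A$, and the positive definite matrix $A+1500I$, attain the bound of three pairs. The two nonglobal maximizers are obtuse in both blocks, as Lemma 3.1 requires.

## 4. Power Method and Random Starts.

Let $\mathcal N(u,v):=(u/\|u\|,v/\|v\|)$. Horst's method is the iteration
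$$x^{(j+1)}=T(x^{(j)}),\qquad T(x):=\mathcal N(Ax).$$
If $A$ is positive definite, then $r(T(x))\ge r(x)$ for feasible $x$ [3, Theorem 4.1].

It is suggested in [3] that other solutions of the (MEP) might be found by iterating with $A-\Gamma$, where $\Gamma=\operatorname{diag}\{\gamma_1I,\gamma_2I\}$. A standard linearization, like the one used for tensors in [7], shows how Theorem 3.5 limits this strategy. Call a fixed point *attracting* if the derivative of the iteration there has spectral radius less than one.

COROLLARY 4.1. *A point is an attracting fixed point for some shift $\Gamma$ if and only if it is a nondegenerate local maximizer. Hence all shifts together produce at most $\min\{n_1,n_2\}+1$ pairs of attracting fixed points, and this bound is sharp.*

*Proof.* A fixed point is a solution of the (MEP) with $\Lambda-\Gamma$ positive definite. Let $\Pi$ be the orthogonal projector onto $\mathcal T$. The derivative on $\mathcal T$ is $I-(\Lambda-\Gamma)^{-1}\Pi H$. Its spectral radius is less than one if and only if both $H$ and $2(\Lambda-\Gamma)-H$ are positive definite on $\mathcal T$. The conditions on $\Gamma$ hold for $\Gamma=-tI$ with $t$ large. □

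We turn to the probability of success. The idea is to use many inessential coordinates to make a random start nearly deterministic, and then to direct it into a trap.

Let $n_1=n_2=N\ge3$, and write $u=(\xi_1,\xi_2,u')$, $v=(\xi_3,\xi_4,v')$ and $\xi=(\xi_1,\dots,\xi_4)$. We identify $R^4$ with the subspace $u'=v'=0$. For $0<\varepsilon<1$, put
$$f_1:=(1,-\varepsilon,-1,-\varepsilon)^T,\qquad f_2:=(0,1,0,-1)^T,$$
$$C:=I-\tfrac14f_1f_1^T-\tfrac12f_2f_2^T+\varepsilon^4(I+\mathbf e_2\mathbf e_2^T).$$
For $0<\delta\le\frac12$, define $A$ by
$$x^TAx=\xi^TC\xi+\tfrac\delta2\|u'\|^2+\delta\|v'\|^2.\tag{16}$$
Since $f_1\perp f_2$, the matrix $A$ is positive definite and $\|A\|\le3$.

Let $D:=\operatorname{diag}\{2,2,1,1\}$. At $\varepsilon=0$, the eigenvalues of $DC$ are $(9\pm\sqrt{17})/8$, $3/2$ and $0$. The largest has an eigenvector $(\alpha,0,\beta,0)$ with $\alpha,\beta>0$. For small $\varepsilon$, therefore, $DC$ has a simple dominant eigenvalue, with an eigenvector $\phi$ such that
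$$s:=\mathcal N(\phi)=x^*+O(\varepsilon),\qquad x^*:=(1,0,1,0).$$
Define
$$\Omega:=\{x\text{ feasible}:\ \|x-x^*\|<\tfrac12,\ r(x)>2-\varepsilon^3\}.$$

LEMMA 4.2. *There are $\varepsilon,\gamma,\rho>0$, independent of $N$ and $\delta$, such that*

(i) *$T(\Omega)\subset\Omega$;*

(ii) *$r\le\max r-\gamma$ on $\Omega$;*

(iii) *$T(x)\in\Omega$ for all feasible $x$ with $\|x-s\|<\rho$.*

*Proof.* All implied constants below are absolute. For feasible $x$,
$$r(x)\le2-\tfrac14(f_1^T\xi)^2-\tfrac12(f_2^T\xi)^2-\tfrac12(\|u'\|^2+\|v'\|^2)+\varepsilon^4(2+\xi_2^2),\tag{17}$$
with equality when $u'=v'=0$. On $\Omega$, the quantities $f_1^T\xi$, $\xi_2-\xi_4$, $\|u'\|$ and $\|v'\|$ are thus $O(\varepsilon^{3/2})$. The constraints and $\xi_1,\xi_3>\frac12$ give $\xi_1-\xi_3=O(\varepsilon^{3/2})$. The estimate for $f_1^T\xi$ then gives $\xi_2+\xi_4=O(\varepsilon^{1/2})$. Hence $x=x^*+O(\varepsilon^{1/2})$ on $\Omega$.

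Since $Ax^*=(1+\varepsilon^4)x^*$, we also have $T(x)=x^*+O(\varepsilon^{1/2})$ on $\Omega$. As $T$ does not decrease $r$, (i) holds for small $\varepsilon$.

By (17), $r\le2+2\varepsilon^4+O(\varepsilon^5)$ on $\Omega$. The feasible point $(\varepsilon,1,-\varepsilon,1)/\sqrt{1+\varepsilon^2}$ is orthogonal to $f_1$ and $f_2$, and its value is $2+2\varepsilon^4+\varepsilon^4/(1+\varepsilon^2)$. This proves (ii).

At $s$ we have $\xi_2,\xi_4=O(\varepsilon)$ and $\xi_1,\xi_3=1+O(\varepsilon^2)$. Hence $f_1^Ts=O(\varepsilon^2)$, and
$$T(s)=(1,t,1,t)+O(\varepsilon^2),\qquad t=\tfrac12(\xi_2+\xi_4)=O(\varepsilon).$$
The case of equality in (17) gives $r(T(s))=2+O(\varepsilon^4)$, so $T(s)\in\Omega$ for small $\varepsilon$. Fix such an $\varepsilon$. The point $T(s)$ and its value do not depend on $N$ or $\delta$. The bound $\|A\|\le3$ gives uniform Lipschitz constants for $r$, and for $T$ near $s$. This proves (iii). □

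THEOREM 4.3. *There is a constant $\gamma>0$ with the following property. For every $\eta>0$ and all sufficiently large $n_1=n_2=N$, there is a positive definite $A$ with $\|A\|\le3$ such that Horst's method, started uniformly at random on the product of the two spheres, satisfies*
$$\lim_{j\to\infty}r(x^{(j)})\le\max r-\gamma$$
*with probability greater than $1-\eta$.*

*Proof.* Fix $\varepsilon,\gamma,\rho$ as in Lemma 4.2. Let $\omega$ be a standard Gaussian vector in $R^4$. By the convergence of the classical power method, there is an integer $\nu\ge1$ such that $\mathcal N((DC)^\nu\omega)$ lies within $\rho/2$ of $s$ or $-s$ with probability greater than $1-\eta/2$. Use the matrix (16) with
$$\delta:=N^{-1/(2\nu-1)}.$$

Consider the ratios $p:=(\xi_1,\xi_2)/\|u'\|$ and $q:=(\xi_3,\xi_4)/\|v'\|$, which are almost surely defined at every step. In terms of the $2\times2$ blocks of $C$, one step of the method is exactly
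$$p\mapsto\frac2\delta\,(C_{11}p+\chi C_{12}q),\qquad q\mapsto\frac1\delta\,(\chi^{-1}C_{21}p+C_{22}q),\qquad \chi:=\sqrt{\frac{1+\|p\|^2}{1+\|q\|^2}}.\tag{18}$$

Generate the start by normalizing the first $N$ terms of two independent standard Gaussian sequences, and let $\omega$ consist of the first two terms of each. By the law of large numbers, almost surely as $N\to\infty$,
$$(p^{(0)},q^{(0)})=N^{-1/2}(\omega+o(1))=\delta^{\nu-1/2}(\omega+o(1)).$$
Induction with (18) gives
$$(p^{(j)},q^{(j)})=\delta^{\nu-1/2-j}\left((DC)^j\omega+o(1)\right),\qquad 0\le j\le\nu.$$
Indeed, for $j<\nu$ this vector tends to zero, so $\chi\to1$ in the next step.

Both blocks of $(DC)^\nu\omega$ are almost surely nonzero. Thus $\|p^{(\nu)}\|$ and $\|q^{(\nu)}\|$ tend to infinity, and
$$\left\|x^{(\nu)}-\mathcal N((DC)^\nu\omega)\right\|\to0\quad\text{almost surely}.$$
For large $N$, the iterate $x^{(\nu)}$ is therefore within $\rho$ of $s$ or $-s$ with probability greater than $1-\eta$. Since $T$ is odd, Lemma 4.2 confines all later iterates to $\Omega$ or $-\Omega$, where $r\le\max r-\gamma$. □

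## 5. Conclusion and Future Research.

For two sets of variables, the largest possible number of strict local maximizers is determined by the smaller set alone. Nevertheless, when both sets are large, the global maximizer may attract only a vanishing fraction of the starting points.

Two problems remain. Theorem 4.3 lets both dimensions grow, and we do not know the worst-case probability of success when $n_1\ge2$ is fixed. Also, the proof of Theorem 3.5 depends on (4) holding on a hyperplane. For $m\ge3$ sets of variables the corresponding subspace has codimension $m-1$, and an exact count would require a replacement for the obtuse angles of Lemma 3.1.
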